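# PDE-Based Potentials Need No Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

The PDE approach to unconstrained Online Linear Optimization (OLO) has two steps: solve a continuous-time equation, then verify that the solution works in discrete time. The second step is usually carried out one potential at a time. We show that it cannot fail. In every dimension and for every norm, a solution that is convex in space and exists for all time is jointly convex in space and time, and this gives its discretization error the favorable sign. Moreover, the resulting regret bounds hold in expectation, with unchanged constants, when the gradients only have bounded second moments. The same is true of every achievable anytime bound of the form $\phi(u)\sqrt T$. We also classify the rotation invariant solutions by Bernstein functions. For a fixed horizon, our argument reduces the additive error of efficient Gaussian-based strategies from $O(\log T)$ to $O(\log T/\sqrt T)$.

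## 1 Introduction

Several of the sharpest algorithms in online learning come from differential equations. A solution describes a continuous-time game, and one must still prove that it controls the discrete one. This paper is about that remaining step.

We consider *unconstrained Online Linear Optimization* (OLO). In round $t$, the algorithm deterministically predicts $x_t\in\mathbb R^d$ and then sees a gradient $g_t$. For now, $g_t$ lies in the unit ball $\mathcal C$ of a norm $\|\cdot\|$. The aim is to bound
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\langle g_t,x_t-u\rangle$$
for all $T$ and $u$. Zhang, Cutkosky and Paschalidis [ZCP22] proposed to search for potentials among the solutions of
$$\nabla_tV+\frac12\max_{c\in\mathcal C}\langle\nabla_{SS}V\,c,c\rangle=0,\qquad t>0,\quad S\in\mathbb R^d.\tag{1}$$
They consider the Euclidean ball, for which the maximum equals $\max\{\lambda_{\max}(\nabla_{SS}V),0\}$. There is no terminal condition, so there are many incomparable solutions.

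What an algorithm actually needs from a potential is the inequality
$$\min_{x}\max_{c\in\mathcal C}\big[V(t,S+c)-\langle c,x\rangle\big]\le V(t-1,S).\tag{2}$$
Equation (1) only captures (2) to second order, and the remainder can have the wrong sign. For example, let $d=1$ and let $Z$ be standard normal. The function $\mathbb E|S+\sqrt{H-t}\,Z|$ is convex in $S$ and solves (1) until time $H$. At $(t,S)=(H,0)$, the two sides of (2) are $1$ and $\sqrt{2/\pi}$.

Accordingly, [ZCP22] checks (2) separately for three one-dimensional solutions, reaches higher dimensions by a reduction, and asks whether discovery and verification can be automated. All three solutions pass the check. Is this a coincidence? That is, *can a spatially convex solution that exists for all time violate (2)?*

### 1.1 Result and contribution

The answer is no, and the reason has several further consequences.

- **Verification.** Every such solution is jointly convex in $(t,S)$ (Theorem 1). As a result, (2) holds with $x=\nabla_SV(t-\frac13,S)$ (Theorem 2). We assume nothing about dimension, norm, smoothness, growth or self-similarity.

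- **Unbounded gradients.** With a data-dependent clock, the same regret bound holds in expectation if $\|g_t\|\le1$ is weakened to $\mathbb E[\|g_t\|^2\mid g_{1:t-1}]\le1$ (Theorem 3). For the Euclidean norm and any parameter $C>0$, this gives
$$\mathbb E\,\mathrm{Reg}_T(u)\le C\sqrt T+|u|\sqrt{2T}\left[\sqrt{\log\Big(1+\frac{|u|}{\sqrt2C}\Big)}+1\right].\tag{3}$$
Thus the optimal leading constant $\sqrt2$ requires only a second moment. In fact, every achievable anytime bound $\phi(u)\sqrt T$ extends in this way (Theorem 4).

- **Discovery.** A rotation invariant solution is determined by its loss budget $L(t)=-V(t,0)$. The possible budgets are exactly the Bernstein functions, and an explicit series recovers $V$ from $L$ (Theorem 5).

- **Fixed horizon.** For solutions with a finite lifetime, discretization costs at most $1+\frac14\log T$ extra units of time (Theorem 6). This replaces the $O(\log T)$ error of Zhang and Ramdas [ZR26] by a vanishing one.

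### 1.2 Related work

**Differential equations and their discretization.** PDEs have been used for the expert problem in [DK20, KKW20, HLPR20], among others. Harvey et al. [HLPR20] proved the sign of the discretization error for one special function, and [ZCP22] relies on their inequality. Specific potentials are also discretized in [GHP22, ZYCP24, FHP+26]. Among general results, Freund [Fre21] shows that smaller steps favor the adversary for one-dimensional potentials whose derivatives up to order four are assumed positive. Zhang and Ramdas [ZR26] handle all convex Lipschitz terminal conditions in one dimension, with an additive error. In our setting, the required higher order sign follows from the equation itself.

**Space-time convexity.** In one dimension, (1) is linear on convex functions, and Theorem 1 can be read off from Widder's representation [Wid63]. The new case is $d\ge2$, where the equation is nonlinear and degenerate. We borrow two ideas. One is convexity in space and the square root of time [Bor96]. The other is the link between space-time convexity and differential Harnack inequalities in geometric flows [HT13].

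**Unbounded gradients.** Comparator adaptive bounds are known for sub-exponential noise [JO19], for symmetric noise [vdH19], and with high probability under heavy tails, at the cost of logarithmic factors [ZC22]. Our concern is to preserve the entire bound exactly. The weights $\frac13$ and $\frac23$ in our clock appear in Delyon's martingale inequality [Del09], which rests on $e^{x-x^2/6}\le1+x+x^2/3$. Our Lemma 2 extends this scalar inequality from the exponential potential to all the potentials considered here.

### 1.3 Notation

We write $\|\cdot\|$ for an arbitrary norm on $\mathbb R^d$, $\mathcal C$ for its unit ball, and $|\cdot|$ for the Euclidean norm. Throughout, $Z$ is a scalar standard normal variable. Partial derivatives are written as $\nabla_t,\nabla_S,\nabla_{SS}$, or as subscripts for functions of two real variables. Logarithms are natural.

## 2 Betting, limiting PDE and convexity

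### 2.1 Coin-betting and duality

Following [MO14, ZCP22], define the coins, their sum and the wealth by
$$c_t=-g_t,\qquad S_T=\sum_{t=1}^Tc_t,\qquad \mathrm{Wel}_T=\sum_{t=1}^T\langle c_t,x_t\rangle.$$
Since $\mathrm{Reg}_T(u)=\langle u,S_T\rangle-\mathrm{Wel}_T$, a guarantee $\mathrm{Wel}_T\ge V(T,S_T)$ implies $\mathrm{Reg}_T(u)\le R(T,u)$, where
$$R(t,u)=\sup_{S}\big[\langle u,S\rangle-V(t,S)\big].$$

### 2.2 Solutions and safe potentials

**Definition 1 (Convex solution).** A convex solution is a continuous function $V:(0,\infty)\times\mathbb R^d\to\mathbb R$ that is convex in $S$ and solves (1) in the viscosity sense.

This includes all classical solutions that are convex in $S$. The next definition isolates what discretization requires.

**Definition 2 (Safe potential).** Let $I$ be an open interval, by default $(0,\infty)$. A function $V:I\times\mathbb R^d\to\mathbb R$ is safe if it is jointly convex and
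$$\mathbb E\,V(t+s,S+\sqrt s\,Zc)\le V(t,S)\tag{4}$$
for all $t<t+s$ in $I$, all $S\in\mathbb R^d$ and all $c\in\mathcal C$.

Taking $c=0$ shows that a safe potential is nonincreasing in $t$. We call it *normalized* if $V(t,0)\le0$ for all $t>0$, and then set $V(0,0)=0$. Any safe potential can be normalized by passing to $V(t+t_0,S)-V(t_0,0)$ with $t_0>0$.

### 2.3 Space-time convexity

Let $B$ be a scalar Brownian motion. Let $\mathcal M$ be the set of random vectors $\int_0^1\xi_s\,dB_s$, where $\xi$ is progressively measurable with values in $\mathcal C$. For convex $f:\mathbb R^d\to\mathbb R$ and $\rho\ge0$, define
$$U_f(\rho,S)=\sup_{M\in\mathcal M}\mathbb E f(S+\rho M).$$
Although we impose no growth condition, a convex solution is determined by any later time slice. The proof is in Appendix A.

**Lemma 1.** *Let $V$ be continuous on $(a,H]\times\mathbb R^d$, convex in $S$, and a viscosity solution of (1) for $a<t<H$. Then*
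$$V(t,S)=U_{V(H,\cdot)}\big(\sqrt{H-t},S\big).$$

In the anytime setting, $H$ can be arbitrarily large. This freedom gives our main structural result.

**Theorem 1.** *Every convex solution is safe. In particular, it is jointly convex in $(t,S)$.*

*Proof.* For (4), apply Lemma 1 with $H=t+s$ and choose $\xi\equiv c$.

For convexity, note that $U_f$ is a supremum of functions that are jointly convex in $(\rho,S)$. Fix $(t,S)$, $(t',S')$ and $\theta\in(0,1)$. For every $H>\max\{t,t'\}$, Lemma 1 gives
$$V\big(t_H,\theta S+(1-\theta)S'\big)\le\theta V(t,S)+(1-\theta)V(t',S'),$$
where
$$
\begin{aligned}
t_H&=H-\Big(\theta\sqrt{H-t}+(1-\theta)\sqrt{H-t'}\Big)^2\\
&=\theta t+(1-\theta)t'+\theta(1-\theta)\Big(\sqrt{H-t}-\sqrt{H-t'}\Big)^2.
\end{aligned}
$$
The last term tends to zero as $H\to\infty$, and $V$ is continuous. ∎

## 3 Discretization analysis

### 3.1 A one-step inequality

For a safe potential, let $\eta(t,S)\ge0$ be the negative of its left derivative in time. Convexity in time gives
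$$V(t,S)+h\,\eta(t,S)\le V(t-h,S),\qquad h>0,\quad t-h\in I.\tag{5}$$
If $V$ is normalized, taking a limit shows that (5) also holds for $S=0$ and $h=t$.

The next lemma is a Taylor inequality with no remainder, valid for coins of any size.

**Lemma 2.** *Let $V$ be safe on $I$. Then $\nabla_SV$ exists and is locally Lipschitz in $S$, locally uniformly in $t$. For all $t\in I$ and $S,c\in\mathbb R^d$ with $t+\frac13\|c\|^2\in I$,*
$$V\big(t+\tfrac13\|c\|^2,S+c\big)\le V(t,S)+\langle c,\nabla_SV(t,S)\rangle+\tfrac23\|c\|^2\eta(t,S).\tag{6}$$

The proof, in Appendix B, joins the two space-time points by a parabola along which the mixed derivatives cancel. Two terms remain. The PDE controls one, and convexity in time controls the other.

### 3.2 Verification

**Theorem 2.** *Let $V$ be a convex solution, or more generally a safe potential. For all $t>1$, $S\in\mathbb R^d$ and $c\in\mathcal C$,*
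$$V(t,S+c)-\big\langle c,\nabla_SV(t-\tfrac13,S)\big\rangle\le V(t-1,S).\tag{7}$$
*In particular, (2) holds. If $V$ is normalized, predicting $x_t=\nabla_SV(t-\frac13,S_{t-1})$ guarantees $\mathrm{Reg}_T(u)\le R(T,u)$ for all $T$ and $u$.*

*Proof.* For $\|c\|=1$, apply (6) at time $t-\frac13$, followed by (5) with $h=\frac23$. The left side of (7) is convex in $c$, so the inequality extends from the unit sphere to $\mathcal C$. For normalized $V$, the same argument covers $(t,S)=(1,0)$. Telescoping gives $\mathrm{Wel}_T\ge V(T,S_T)$. ∎

No other time shift works for all solutions. Replace $\frac13$ by $a$, and take $d=1$, $V=e^{\lambda S-\lambda^2t/2}$ and $c=\pm1$. Then (7) reads
$$e^{\lambda c-\lambda^2/2}\le1+\lambda c\,e^{-(1-a)\lambda^2/2}.$$
The two sides agree to second order in $\lambda$. Their cubic terms are $-c\lambda^3/3$ and $-(1-a)c\lambda^3/2$. Since both signs of $c$ are allowed, $a=\frac13$.

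## 4 OLO with unbounded gradients

We now allow random gradients, which may depend on the past, subject only to
$$\mathbb E\big[\|g_t\|^2\mid g_{1:t-1}\big]\le1.\tag{8}$$
A deterministic clock is unsuitable here. Parameter-free predictions grow roughly like $\exp(|S|^2/(2t))$, which need not be integrable under (8). Lemma 2 suggests advancing the clock further after a large gradient.

> **Algorithm 1** PDE-based OLO with a data-dependent clock.
>
> **Require:** A normalized safe potential $V$.
>
> 1. Set $\tau_0=0$ and $S_0=0$.
> 2. For $t=1,2,\ldots$
>    - Predict $x_t=\nabla_SV(\tau_{t-1}+\frac23,S_{t-1})$ and observe $g_t$.
>    - Set $S_t=S_{t-1}-g_t$ and $\tau_t=\tau_{t-1}+\frac23+\frac13\|g_t\|^2$.

The following two theorems are proved in Appendix C.

**Theorem 3.** *Let $\eta_t=\eta(\tau_{t-1}+\frac23,S_{t-1})$. For every gradient sequence, every $T$ and every $u$, Algorithm 1 satisfies*
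$$\mathrm{Reg}_T(u)\le R(\tau_T,u)+\frac23\sum_{t=1}^T\eta_t\big(\|g_t\|^2-1\big).\tag{9}$$
*Consequently:*

1. *If $\|g_t\|\le1$ for all $t$, then $\mathrm{Reg}_T(u)\le R(T,u)$.*
2. *Under (8), the regret is integrable and $\mathbb E\,\mathrm{Reg}_T(u)\le R(T,u)$.*

The conclusion extends to bounds that were not obtained from a PDE.

**Theorem 4.** *Let $\mathcal U\subset\mathbb R^d$ be nonempty, closed and convex, and let $\phi:\mathcal U\to[0,\infty)$. Suppose some algorithm guarantees $\mathrm{Reg}_T(u)\le\phi(u)\sqrt T$ for all $T$, all $u\in\mathcal U$ and all gradients in $\mathcal C$. Then some instance of Algorithm 1 predicts in $\mathcal U$ and, under (8), guarantees*
$$\mathbb E\,\mathrm{Reg}_T(u)\le\phi(u)\sqrt T\qquad\text{for all }T\text{ and }u\in\mathcal U.$$
*If $\phi$ is constant, the same bound holds for $\mathbb E\sup_{u\in\mathcal U}\mathrm{Reg}_T(u)$.*

Deterministic sequences in $\mathcal C$ satisfy (8), so the converse is immediate. The two gradient models therefore have exactly the same achievable anytime $\sqrt T$ bounds, on every closed convex domain and for every norm. Theorem 4 is an existence result and makes no claim about computation.

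## 5 Rotation invariant solutions

In this section, $\|\cdot\|$ is Euclidean. A *Bernstein function* is a smooth $L:(0,\infty)\to[0,\infty)$ such that $(-1)^{k+1}L^{(k)}\ge0$ for all $k\ge1$. Examples are $\log(1+t)$, $t/(1+t)$, and $t^\alpha$ with $0<\alpha\le1$.

### 5.1 Classification

**Theorem 5.** *In every dimension, the formula*
$$V_L(t,S)=\sum_{k=0}^\infty\frac{(-1)^{k+1}2^kL^{(k)}(t)}{(2k)!}\,|S|^{2k}\tag{10}$$
*defines a bijection from the Bernstein functions with $L(0+)=0$ onto the convex solutions that depend on $S$ only through $|S|$ and satisfy $V(0+,0)=0$. The regret bound of $V_L$ at the origin is $R(T,0)=L(T)$.*

A user can therefore choose the loss budget $L$, differentiate it, and run Algorithm 1.

For a fixed horizon, the worst coin can be parallel or orthogonal to $S$, depending on the potential [MO14]. The main step in Appendix D shows that if the orthogonal direction were strictly worse for the player, we would have $\nabla_{tt}V<0$. Theorem 1 rules this out, so the equation becomes linear.

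### 5.2 Example

**Square root budget.** For $L(t)=C\sqrt t$, we get $V_L(t,S)=\bar V_{1/2}(t,|S|)$. Here $\bar V_{1/2}$ is the even one-dimensional solution of [ZCP22], with
$$\bar V_{1/2}(t,0)=-C\sqrt t,\qquad \nabla_{SS}\bar V_{1/2}(t,S)=Ct^{-1/2}e^{S^2/(2t)}.$$
Its conjugate at time $T$ is at most the right side of (3) [ZCP22, Appendix C.1]. Theorem 3 thus proves (3). The constant $\sqrt2$ cannot be improved even for bounded gradients [ZCP22, Section 4].

**Logarithmic budget.** For $L(t)=C\log(1+t)$, write $V_L=v(t,|S|)$. Since $\binom{2j}{j}\le4^j$,
$$v_{rr}(t,r)=\frac{2C}{1+t}\sum_{j\ge0}\frac{2^jj!}{(2j)!}\frac{r^{2j}}{(1+t)^j}\ge\frac{2C}{1+t}\exp\Big(\frac{r^2}{2(1+t)}\Big).$$
Integrate twice and compare with $\bar V_{1/2}(T+1,\cdot)$ at parameter $2C/\sqrt{T+1}$. Under (8), this gives
$$\mathbb E\,\mathrm{Reg}_T(u)\le C\log(1+T)+|u|\sqrt{2(T+1)}\left[\sqrt{\log\Big(1+\frac{|u|\sqrt{T+1}}{2\sqrt2C}\Big)}+1\right].$$

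**A solution without rotation invariance.** Theorems 1–3 also cover solutions that do not come from one dimension. For $S=(a,b)\in\mathbb R^2$, let
$$V(t,S)=e^{-t/2}\sqrt{e^{2a}+e^{2b}},\qquad q=\frac{(e^{2b},e^{2a})}{e^{2a}+e^{2b}}.$$
Differentiation gives $\nabla_{SS}V=V\,(\mathrm{Id}-qq^\top)$. Its eigenvalues are $V$ and $(1-|q|^2)V>0$, so $V$ is a convex solution. The worst coin is orthogonal to $q$ and turns as $S$ moves.

## 6 Fixed horizon

For a solution with a finite lifetime, we only have convexity in the square root of the remaining time. It then suffices to run the clock slightly fast. Given a horizon $T$, set
$$\rho_T=\frac1{\sqrt2},\qquad \rho_{t-1}=\rho_t+\frac1{2\rho_t}.$$

**Theorem 6.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and Lipschitz, and let $\|\cdot\|$ be any norm. Against gradients in $\mathcal C$, predicting $x_t=\nabla_SU_f\big(\rho_t+\frac1{6\rho_t},S_{t-1}\big)$ guarantees*
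$$\mathrm{Wel}_T\ge f(S_T)-U_f\Big(\sqrt{T+1+\tfrac14\log T},\,0\Big).$$
*If $\mathcal C=[-1,1]$ and $f$ is $1$-Lipschitz, then $U_f(\rho,S)=\mathbb Ef(S+\rho Z)$, the predictions lie in $[-1,1]$, and*
$$\mathrm{Wel}_T\ge f(S_T)-\mathbb Ef(\sqrt TZ)-\frac{4+\log T}{8\sqrt T}.\tag{11}$$

The proof is in Appendix E. In the setting of (11), each prediction is a single Gaussian integral. The corresponding guarantee in [ZR26] has error $O(\log T)$, while Cover's exact strategy [Cov66] takes $O(T)$ time per round.

The error in (11) is optimal up to the logarithm. Against fair $\pm1$ coins, the expected wealth is zero. For odd $T$, Stirling's formula gives $\mathbb E|S_T|=\sqrt{2T/\pi}\,\big(1+\frac1{4T}+O(T^{-2})\big)$. Hence $f=|\cdot|$ forces an error of order $T^{-1/2}$.

## 7 Conclusion

The absence of a terminal condition makes the solutions of (1) non-unique, but existence for all time also makes the spatially convex ones convex in time. This property verifies all of them, extends their guarantees to gradients with a second moment, and classifies the rotation invariant ones. Three questions remain.

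- Can the convex solutions be classified without rotation invariance?
- Theorems 3 and 4 control expectations and use a known second moment bound. Is there an equally sharp statement for tail probabilities?
- Can the extra time in Theorem 6 be reduced to a constant for every norm?

# Appendix

**Organization.** Appendices A and B prove Lemmas 1 and 2. Appendix C treats unbounded gradients, Appendix D the classification, and Appendix E the fixed horizon.

## A Detail on the representation of solutions

Write $G(A)=\frac12\max_{c\in\mathcal C}\langle Ac,c\rangle$. A continuous $V$ is a viscosity *supersolution* if $\nabla_t\varphi+G(\nabla_{SS}\varphi)\le0$ at every local minimum of $V-\varphi$, for all smooth $\varphi$. It is a *subsolution* if the reverse inequality holds at local maxima. A solution is both. Since $G$ is sublinear, adding a nonnegative multiple of a smooth supersolution to a supersolution gives a supersolution.

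We use two standard facts.

- **Dynamic programming** [Pha09, Chapters 3–4]. For Lipschitz $f$, the function $U_f(\sqrt{H-t},S)$ is continuous for $t\le H$ and is a viscosity solution of (1) for $t<H$. By Brownian scaling, it is the value function of the control problem $dX=\xi\,dB$ with terminal reward $f$.
- **Comparison** [FS06, Theorem V.8.1]. On a cylinder $[t_1,t_2]\times\{|S|\le N\}$, suppose a continuous subsolution is at most a continuous supersolution where $t=t_2$ and where $|S|=N$. Then this inequality holds on the whole cylinder.

We also need to turn expectation bounds into pointwise bounds.

**Lemma 3.** *Let $h:\mathbb R\to[0,\infty]$ be convex and let $Y$ be a symmetric random variable. Then $h(r)\,\mathbb P(Y\ge|r|)\le\mathbb Eh(Y)$. In particular, for $s>0$,*
$$h(r)\le7e^{r^2/s}\,\mathbb Eh(\sqrt sZ).$$

*Proof.* By convexity, $h\ge h(r)$ on at least one of the two closed half-lines with endpoint $r$. Each has probability at least $\mathbb P(Y\ge|r|)$. For $z\ge0$, we have $\mathbb P(Z\ge z)\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}\ge e^{-z^2}/7$. ∎

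*Proof of Lemma 1.* Put $f=V(H,\cdot)$. Subtracting an affine function of $S$ changes both sides of the claim equally, so assume $f\ge0$. The functions $f_n(S)=\inf_y[f(y)+n|S-y|]$ are convex, Lipschitz and nonnegative, and they increase to $f$. Define
$$W_n(t,S)=U_{f_n}(\sqrt{H-t},S),\qquad W(t,S)=U_f(\sqrt{H-t},S).$$
Monotone convergence gives $W_n\uparrow W$. Fix $t_1\in(a,H)$ and put $\kappa=\max_{c\in\mathcal C}|c|^2$. We show that $V=W$ for $t\in[t_1,H]$.

**Step 1: $W\le V$.** On $[t_1,H]$, continuity and convexity give $V(t,S)\ge-K(1+|S|)$ for some $K$. Each $W_n$ grows at most linearly. The function $q=|S|^2+\kappa(H-t)$ is a smooth nonnegative solution.

For $\varepsilon>0$, we therefore have $W_n\le V+\varepsilon q$ at $t=H$, and on $|S|=N$ for all large $N$. Apply comparison, and let $N\to\infty$, $\varepsilon\to0$ and $n\to\infty$ in this order.

**Step 2: growth.** Step 1 applies equally with any earlier time in place of $H$. Choosing constant controls shows that $V$ satisfies (4) on $(a,H]$. In particular, $V$ is nonincreasing in time, so $V\ge0$.

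Fix $t_0\in(a,t_1)$. Apply Lemma 3 to $r\mapsto V(t_1,rc)$ for each $\|c\|=1$. For $t\in[t_1,H]$, this gives
$$V(t,S)\le V(t_1,S)\le7V(t_0,0)\,e^{\|S\|^2/(t_1-t_0)}\le K'e^{A|S|^2},$$
with constants $K',A>0$.

**Step 3: $V\le W$.** Let $\delta=1/(\kappa(3+18A))$. Suppose $V(s,\cdot)=W(s,\cdot)$ for some $s\in(t_1,H]$, as holds for $s=H$. On $J=[\max\{t_1,s-\delta\},s]$, define
$$b(t,S)=\exp\big(\beta(t)(1+|S|^2)\big),\qquad \beta(t)=2A+A(s-t)/\delta\in[2A,3A].$$
This is a smooth supersolution, because
$$G(\nabla_{SS}b)\le\kappa(\beta+2\beta^2|S|^2)\,b\le\frac A\delta(1+|S|^2)\,b=-\nabla_tb.$$

Fix $\varepsilon>0$. By Step 2, $V\le\varepsilon b$ on $J\times\{|S|=N\}$ for all large $N$. Given such an $N$, Dini's theorem yields $n$ with $V(s,\cdot)\le W_n(s,\cdot)+\varepsilon$ on $\{|S|\le N\}$. Since $b\ge1$ and $W_n\ge0$, comparison gives
$$V\le W_n+\varepsilon b\le W+\varepsilon b$$
on the cylinder. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $V=W$ for $t\in J$. Finitely many repetitions reach $t_1$. ∎

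## B Detail on the one-step inequality

*Proof of Lemma 2.* Assume first that $V$ is smooth.

**Step 1: a differential inequality.** Let $D\ge0$ be $V$ minus its tangent affine function at $(t,S)$. For $c\in\mathcal C$, condition (4) says
$$s^{-1}\,\mathbb ED(t+s,S+\sqrt sZc)\le-\nabla_tV(t,S).$$
As $s\downarrow0$, the integrand divided by $s$ tends to $\frac12Z^2\langle\nabla_{SS}V\,c,c\rangle$. Fatou's lemma gives
$$0\le\tfrac12\langle\nabla_{SS}V\,c,c\rangle\le-\nabla_tV,\qquad c\in\mathcal C.\tag{12}$$

**Step 2: the parabola.** Fix any $c\in\mathbb R^d\setminus\{0\}$ allowed by the lemma, and let $w(s,y)=V(t+\|c\|^2s,S+yc)$. Applying (12) to $c/\|c\|$ gives $w_s+\frac12w_{yy}\le0$. Convexity gives $w_{ss}\ge0$.

For $y\in[0,1]$, put $z=1-y$ and
$$\Phi(y)=w+zw_y-\tfrac23z^2w_s,$$
where $w$ and its derivatives are evaluated at $(s,y)$ with $s=(2y-y^2)/3$. Then $\Phi(1)$ is the left side of (6), and $\Phi(0)$ is the right side. Since $ds/dy=\frac23z$,
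$$
\begin{aligned}
\Phi'(y)&=\big(w_y+\tfrac23zw_s\big)+\big(-w_y+zw_{yy}+\tfrac23z^2w_{sy}\big)+\big(\tfrac43zw_s-\tfrac23z^2w_{sy}-\tfrac49z^3w_{ss}\big)\\
&=2z\big(w_s+\tfrac12w_{yy}\big)-\tfrac49z^3w_{ss}\le0.
\end{aligned}
$$
This proves (6) for smooth $V$.

**Step 3: general $V$.** Let $V_\varepsilon$ be the convolution of $V$ with a smooth probability density supported in the $\varepsilon$-ball of $\mathbb R^{1+d}$. Both conditions in Definition 2 are preserved by translation and averaging. Thus $V_\varepsilon$ is smooth and safe on a slightly smaller interval, and $V_\varepsilon\to V$ locally uniformly.

Being convex, $V$ is locally Lipschitz. The gradients of $V_\varepsilon$ are therefore locally bounded, uniformly in $\varepsilon$. By (12), so are the spatial Hessians. The regularity claim follows from the Arzelà–Ascoli theorem.

At a fixed $(t,S)$, a subsequence of the full gradients of $V_\varepsilon$ converges to a subgradient of $V$. This subgradient has the form $(-\eta',\nabla_SV(t,S))$, where $\eta'\le\eta(t,S)$ because the left derivative is the smallest subgradient in time. Passing to the limit in (6) completes the proof. ∎

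## C Detail on unbounded gradients

### C.1 Proof of Theorem 3

Apply (6) at $(\tau_{t-1}+\frac23,S_{t-1})$, followed by (5) with $h=\frac23$:
$$V(\tau_t,S_t)\le V(\tau_{t-1},S_{t-1})+\langle c_t,x_t\rangle+\tfrac23\eta_t\big(\|g_t\|^2-1\big).$$
Summing and using the definition of $R$ gives (9). If all $\|g_t\|\le1$, the sum in (9) is nonpositive and $\tau_T\le T$. Since $R(\cdot,u)$ is nondecreasing, the first consequence follows.

**Integrability.** Let $\ell(t,S)=a+bt+\langle p,S\rangle$ be an affine minorant of $V$, and put $D=V-\ell\ge0$. For $\|c\|=1$ and $\theta>0$, condition (4) and normalization give
$$\mathbb ED\big(\theta,\sqrt{\theta/2}\,Zc\big)\le|a|+|b|\theta.$$
By Lemma 3, for each $K$ there is a constant $C_K$ such that
$$|V(\theta,S)|\le C_K\theta\qquad\text{whenever }\theta\ge\tfrac13\text{ and }\|S\|^2\le K\theta.\tag{13}$$
Convexity also gives
$$\eta(\theta,S)\le\frac{V(\theta/2,S)-V(\theta,S)}{\theta/2},\qquad \langle c,\nabla_SV(\theta,S)\rangle\le\frac{V(\theta,S+\sqrt\theta c)-V(\theta,S)}{\sqrt\theta}.$$

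Take $\theta=\tau_{t-1}+\frac23$ and $S=S_{t-1}$. By Cauchy–Schwarz, $\|S\|^2\le t\sum_{i<t}\|g_i\|^2\le3t\theta$. Hence (13) gives $\eta_t\le K_t$ and $|x_t|^2\le K_t\theta$ for a deterministic constant $K_t$. Under (8), $\mathbb E\theta\le t$, so both $x_t$ and $g_t$ are square integrable. The regret is therefore integrable.

**Expectation.** Each $\eta_t$ is nonnegative, bounded and determined by $g_{1:t-1}$. By (8), the sum in (9) has nonpositive expectation.

The function $R(\cdot,u)\ge0$ is concave, since it is a partial supremum of a jointly concave function. It is thus either finite everywhere or infinite everywhere on $(0,\infty)$. In the finite case, Jensen's inequality gives
$$\mathbb ER(\tau_T,u)\le R(\mathbb E\tau_T,u)\le R(T,u).$$
In the infinite case there is nothing to prove. ∎

### C.2 Proof of Theorem 4

For $t\ge0$, let
$$\Psi(t,S)=\sup_{u\in\mathcal U}\big[\langle u,S\rangle-\phi(u)\sqrt t\big]\in(-\infty,\infty].$$
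This function is jointly convex and nonincreasing in $t$, and $\Psi(t/n,S/\sqrt n)=\Psi(t,S)/\sqrt n$. We construct a normalized safe potential above it.

**Step 1: scaled games.** Let $\sigma_1,\sigma_2,\ldots$ be independent fair signs. Define
$$V_n(t,S)=\sup\ \mathbb E\,\Psi\Big(t+\frac\nu n,\ S+\frac1{\sqrt n}\sum_{i\le\nu}\sigma_i\xi_i\Big),$$
where the supremum is over bounded stopping times $\nu\ge0$ and predictable $\xi_i\in\mathcal C$, in the filtration of the signs. Put $Y_n(s)=n^{-1/2}\sum_{i\le ns}\sigma_i$. The following properties hold.

1. $V_n\ge\Psi$, and $V_n$ is jointly convex and nonincreasing in $t$.
2. $V_n(t,0)\le V_n(0,0)\le0$. Indeed, against the coins $\sigma_i\xi_i$, the wealth of the given algorithm is a mean zero martingale that dominates $\Psi(k,\sum_{i\le k}\sigma_i\xi_i)$ at every time $k$. Apply optional stopping and scaling.
3. $\mathbb EV_n(t+s,S+Y_n(s)c)\le V_n(t,S)$ for $c\in\mathcal C$. To see this, use $\xi_i=c$ for $\lfloor ns\rfloor$ rounds, optimize separately after each of the finitely many outcomes, and use monotonicity in time.
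4. $V_n(t,S+h)\le V_n(t,S)+\sup_{u\in\mathcal U}\langle u,h\rangle$, because $\Psi$ has this property.

**Step 2: compactness.** Fix $u_0\in\mathcal U$ and let
$$D_n(t,S)=V_n(t,S)-\langle u_0,S\rangle+\phi(u_0)\sqrt t\ge0.$$
Properties 2 and 3 give $\mathbb ED_n(t,Y_n(t)c)\le\phi(u_0)\sqrt t$. Lemma 3 then gives
$$D_n(t,S)\,\mathbb P\big(Y_n(t)\ge\|S\|\big)\le\phi(u_0)\sqrt t.$$
For fixed $t>0$, the central limit theorem bounds this probability away from zero on bounded sets of $S$, once $n$ is large. By monotonicity in time, $V_n$ is eventually uniformly bounded on each compact subset of $(0,\infty)\times\mathbb R^d$. By convexity, a subsequence converges locally uniformly to a jointly convex $V\ge\Psi$ with $V(t,0)\le0$.

**Step 3: the limit.** By Skorokhod's representation theorem, we may assume $Y_n(s)\to\sqrt sZ$ almost surely. Applying Fatou's lemma to $D_n(t+s,S+Y_n(s)c)$ turns Property 3 into (4). So $V$ is safe and normalized.

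Property 4 gives $\langle\nabla_SV,h\rangle\le\sup_{u\in\mathcal U}\langle u,h\rangle$ for all $h$, which means $\nabla_SV\in\mathcal U$. Finally, $V\ge\Psi$ gives $R(t,u)\le\phi(u)\sqrt t$ on $\mathcal U$, and Theorem 3 applies. For constant $\phi$, take the supremum over $u$ in (9) before taking expectations, and use $\mathbb E\sqrt{\tau_T}\le\sqrt T$. ∎

## D Detail on rotation invariant solutions

We use three classical theorems.

- **Bernstein** [SSV12, Theorem 1.4]. A smooth $h$ on $(0,\infty)$ satisfies $(-1)^kh^{(k)}\ge0$ for all $k\ge0$ if and only if it is the Laplace transform of a nonnegative measure on $[0,\infty)$.
- **Widder** [Wid63]. A nonnegative classical solution of $w_t+\frac12w_{rr}=0$ on $(0,\infty)\times\mathbb R$ equals $\int_{\mathbb R}e^{\lambda r-\lambda^2t/2}\,m(d\lambda)$ for some nonnegative measure $m$.
- **Alexandrov** [Vil09, Theorem 14.25]. At almost every point, a finite convex function has a second order Taylor expansion, and its subgradients have the corresponding first order expansion.

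*Proof of Theorem 5.* For a function $v(t,|S|)$, the spatial Hessian at $|S|=r>0$ has eigenvalues $v_{rr}$ and, if $d\ge2$, $v_r/r$.

**Step 1: each $V_L$ is a convex solution.** By Bernstein's theorem and a change of variable,
$$2L'(t)=\int_{[0,\infty)}e^{-\lambda^2t/2}\mu(d\lambda)$$
for some $\mu\ge0$. Hence $(-1)^{k+1}2^kL^{(k)}(t)=\int\lambda^{2k-2}e^{-\lambda^2t/2}\mu(d\lambda)$ for $k\ge1$. Summing (10) gives $V_L=v(t,|S|)$, with
$$v(t,r)=-L(t)+\int\frac{\cosh(\lambda r)-1}{\lambda^2}\,e^{-\lambda^2t/2}\mu(d\lambda).\tag{14}$$
The fraction is read as $r^2/2$ at $\lambda=0$. Since $\int e^{-\lambda^2s/2}\mu(d\lambda)<\infty$ for every $s>0$, the integral and all its derivatives converge locally uniformly.

Termwise differentiation of (10) gives $v_t+\frac12v_{rr}=0$. The coefficients of $r^{2k}$ are nonnegative for $k\ge1$, so $v_{rr}\ge v_r/r\ge0$. Thus $V_L$ is a smooth convex solution. Its minimum over $S$ is $V_L(t,0)=-L(t)$, which proves both injectivity and $R(T,0)=L(T)$.

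**Step 2: the equation is always linear.** Conversely, let $V=v(t,|S|)$ be a convex solution with $V(0+,0)=0$, and extend $v$ evenly in $r$. By Theorem 1, $v$ is jointly convex. Let $\Omega$ be the set of its Alexandrov points with $r>0$.

At these points, (1) holds pointwise: use the Taylor polynomial plus or minus a small quadratic as a test function. For $d=1$, this says $2v_t+v_{rr}=0$. For $d\ge2$, it says
$$2v_t+\max\{v_{rr},v_r/r\}=0\qquad\text{on }\Omega.$$
In particular, $Q=2rv_t+v_r\le0$ on $\Omega$.

Suppose $2v_t+v_{rr}<0$ at some point of $\Omega$. Then $Q=0$ there. The function $Q$ has a first order expansion at that point along the dense set $\Omega$, and it attains its maximum there. Both partial derivatives must vanish:
$$2rv_{tt}+v_{rt}=0,\qquad 2v_t+2rv_{rt}+v_{rr}=0.$$
Eliminating $v_{rt}$ gives
$$2v_t+v_{rr}=4r^2v_{tt}\ge0,$$
a contradiction. Thus $v_t+\frac12v_{rr}=0$ almost everywhere, including for $r<0$ by evenness.

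**Step 3: recovering the budget.** The function $v$ is locally Lipschitz. By Lemma 2, $v_r$ is locally Lipschitz in $r$, locally uniformly in $t$. The equation from Step 2 therefore holds in the sense of distributions on $(0,\infty)\times\mathbb R$. Distributional solutions of the heat equation are smooth.

Apply Widder's theorem to $v_{rr}\ge0$ and average over $\pm r$. This yields a measure $\mu\ge0$ on $[0,\infty)$ with
$$v_{rr}(t,r)=\int\cosh(\lambda r)\,e^{-\lambda^2t/2}\mu(d\lambda).$$
Set $L(t)=-v(t,0)$. Then $L(0+)=0$ and $2L'(t)=v_{rr}(t,0)=\int e^{-\lambda^2t/2}\mu(d\lambda)$, so $L$ is a Bernstein function. Integrating twice, with $v_r(t,0)=0$, gives (14). Hence $V=V_L$. ∎

## E Detail on the fixed horizon

*Proof of Theorem 6.* Fix a round $t$. For $s\le1$, define
$$\rho(s)=\rho_t+\frac{1-s}{2\rho_t},\qquad W(s,S)=U_f(\rho(s),S).$$
Then $\rho(0)=\rho_{t-1}$, $\rho(\frac23)=\rho_t+\frac1{6\rho_t}$ and $\rho(1)=\rho_t$.

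**Step 1: $W$ is safe on $(-\infty,1)$.** Since $\rho$ is affine, $W$ is jointly convex. For $s<s+h<1$, put $h'=\rho(s)^2-\rho(s+h)^2$. Then
$$h'=h\,\frac{\rho(s)+\rho(s+h)}{2\rho_t}\ge h.$$
By Lemma 1, the solution $(\theta,S)\mapsto U_f(\sqrt{H-\theta},S)$ satisfies (4). Use this with time increment $h'$ and direction $\sqrt{h/h'}\,c\in\mathcal C$. The result is (4) for $W$.

**Step 2: telescoping.** Apply (6) to $W$ at time $\frac23$ with $\|c\|<1$. By continuity of $W$, the inequality extends to $\|c\|=1$. As in the proof of Theorem 2, (5) and convexity in $c$ now give
$$U_f(\rho_t,S_t)\le U_f(\rho_{t-1},S_{t-1})+\langle c_t,x_t\rangle.$$
Summing and using $U_f\ge f$, we obtain $\mathrm{Wel}_T\ge f(S_T)-U_f(\rho_0,0)$.

**Step 3: total time.** Let $a_k=\rho_{T-k}^2$. Then $a_1=2$ and $a_{k+1}=a_k+1+1/(4a_k)$, so $a_k\ge k+1$ for $k\ge1$. Consequently,
$$\rho_0^2=a_T\le T+1+\frac14\sum_{k=2}^T\frac1k\le T+1+\frac14\log T.$$
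Since $\mathcal M$ is closed under multiplication by numbers in $[0,1]$, $U_f$ is nondecreasing in $\rho$. This proves the first claim.

For $\mathcal C=[-1,1]$, the function $\mathbb Ef(S+\sqrt{H-t}\,Z)$ is convex in $S$ and solves (1). Lemma 1 therefore gives $U_f(\rho,S)=\mathbb Ef(S+\rho Z)$. If $f$ is $1$-Lipschitz, this function is $1$-Lipschitz in each variable. Hence $|x_t|\le1$, and (11) follows from
$$\sqrt{T+1+\tfrac14\log T}-\sqrt T\le\frac{4+\log T}{8\sqrt T}.\qquad∎$$
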